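# A Linear-Time Algorithm for the Maximin Linear Programming Knapsack Problem With Extended GUB Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Won solved the maximin linear programming knapsack problem with extended generalized upper bound (GUB) constraints in $O(n^3)$ time, $n$ being the number of variables. We give a deterministic algorithm that uses $O(n)$ arithmetic operations and comparisons, which is optimal. The constant depends neither on the number of classes nor on their cardinality bounds. As in Won's model, there is one knapsack constraint, the coefficients are positive, the variables lie in $[0,1]$, and the cardinality bounds are integers. The linear bound also holds for GUB constraints nested to any fixed depth, for the lexicographic maximin objective, and for the sum of the $p$ smallest class benefits. The last objective includes the maximum sum version.

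Keywords: Maximin Problem, LP Knapsack Problem, GUB Constraint, Prune and Search, Computational Complexity

## 1. Introduction

The subject of this paper is the linear programming (LP) problem

$$\text{(P)}\quad \text{maximize } \min_{i\in M} z_i,\qquad z_i=\sum_{j\in N_i}c_{ij}x_{ij}, \tag{1}$$

$$\text{subject to } \sum_{i\in M}\sum_{j\in N_i}a_{ij}x_{ij}\le b, \tag{2}$$

$$\sum_{j\in N_i}x_{ij}\le k_i,\quad i\in M, \tag{3}$$

$$0\le x_{ij}\le 1,\quad j\in N_i,\ i\in M. \tag{4}$$

Here $M=\{1,\dots,m\}$, and the classes $N_i$ are nonempty and disjoint, with $n$ items in all. The benefits $c_{ij}$, the costs $a_{ij}$ and the budget $b$ are positive reals, and the $k_i$ are nonnegative integers. Time is measured in arithmetic operations and comparisons.

Won [15] proposed (P) as a model for sharing a budget among departments that can each run a limited number of projects. If the divisions of a department have limits of their own, (3) becomes

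$$\sum_{j\in G}x_{ij}\le k_G,\quad G\in\mathcal G_i,\ i\in M. \tag{5}$$

The $k_G$ are nonnegative integers. Each $\mathcal G_i$ is a laminar family of subsets of $N_i$ (any two are nested or disjoint), given as a forest. The *depth* $d\ge1$ bounds the number of sets containing any one item. For $1\le p\le m$ we define

$$\text{(GP)}\quad\text{maximize the sum of the $p$ smallest of } z_1,\dots,z_m\ \text{ subject to (2), (4), (5).}$$

With the constraints (3), the choice $p=1$ gives (P), and $p=m$ gives its maximum sum version.

Won's algorithm takes $O(n^3)$ time, and we know of no better bound stated for (P). The maximum sum version has $O(n^2\log n)$ algorithms by Bagchi et al. [1] and Won [14]. Linear time is known in several special cases:

- Kuno, Konno and Zemel [8] treat the maximin problem without (3).
- Dyer [5] and Zemel [16] treat the maximum sum version with all $k_i=1$.
- Megiddo and Tamir [12] treat bounded variables under a fixed number of constraints, which covers fixed $m$.

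For a growing number of blocks, parametric search [11] and its application to block-structured LPs by Cslovjecsek et al. [4] give a general route to near-linear time, at the price of logarithmic factors.

We prove that (GP) can be solved in $2^{O(d)}n$ time, uniformly in $m$, $p$ and the bounds $k_G$. In particular, (P) and its maximum sum version have complexity $\Theta(n)$. The method of [15] lists all slopes of each class's value function in order, which already amounts to sorting when (3) is redundant. We instead cut that function into a constant number of arcs, each described by a class that is smaller by a constant factor.

Several ingredients come from earlier work. Discarding lines far from a level within a vertical slab is the idea of the ham-sandwich algorithm of Lo, Matoušek and Steiger [9]. Eppstein and Hirschberg [7] solve a related parametric selection problem for one class in linear time. Letting one median test serve many classes goes back to [5, 16], and nesting such tests is the principle of Megiddo's multidimensional search (see [12]). Identity (6) below is used by Ogryczak and Tamir [13]. Our contributions are a reduction that works for nested constraints and a search that applies it to arbitrarily many classes, of arbitrary sizes, with no logarithmic loss.

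Section 2 develops the reduction for one class. Section 3 gives the solution algorithm and the main theorem, and Section 4 works through an example.

## 2. The Parametric Subproblem of One Class

In this section we drop the index $i$. Let $X$ be the polytope defined by (4) and (5) for one class. For a *price* $\theta\ge0$, the subproblem is to maximize $(c-\theta a)x$ over $X$.

As in [15], put $c_0=a_0=0$ and consider the *slopes*
$$\theta(j,j')=\frac{c_j-c_{j'}}{a_j-a_{j'}},\qquad a_j\ne a_{j'}.$$
A positive price is *regular* if it is not a slope. At a regular price, order the items by decreasing $c_j-\theta a_j$, breaking ties by index. If one item precedes another at two regular prices, then by linearity it does so at all regular prices between them.

Process the sets from the leaves of the forest upward. A set $G$ *receives* those of its items that no set below it has rejected. It *passes* the first $k_G$ of them (all, if there are fewer) and *rejects* the rest. Let $x(\theta)$ be the incidence vector of the items that are never rejected and have $c_j-\theta a_j>0$, and put $z(\theta)=cx(\theta)$.

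This is the greedy solution for the laminar matroid defined by (5), which is built by direct sums and truncations. The constraint matrix is totally unimodular, so $X$ is the polytope of this matroid. Hence $x(\theta)$ solves the subproblem [6].

We write $\theta^+$ and $\theta^-$ for regular prices sufficiently close to $\theta$ on the right and on the left. Items are compared at $\theta^\pm$ first by $c_j-\theta a_j$, then by $\mp a_j$, and then by index. By continuity, $x(\theta^+)$ and $x(\theta^-)$ solve the subproblem at $\theta$.

A *description* on an open interval $I$ consists of a class of the same form, with item set $J$ and depth at most $d$, and a set $F$ of items outside $J$. For every regular $\theta\in I$, the greedy solution of this class together with $F$ must equal $x(\theta)$. Only the total benefit and cost of $F$ are stored. The sets in the forest are nonempty, and different nodes may hold equal sets. The *size* of the description is
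$$w=|J|+\sum_G|G|\le(d+1)|J|.$$
By linear-time selection [2], a description gives the benefit and cost of $x(\theta^\pm)$ in $O(w+1)$ time whenever $\theta^\pm\in I$.

The *own items* of $G$ are those that lie in no set below $G$. Let $E_G$ be the set of them. Call $G$ *ready* if $|E_G|\ge4|G\setminus E_G|$. For a ready set put
$$e=|E_G|,\qquad h=\lceil e/4\rceil,\qquad r=h+\lfloor e/8\rfloor .$$
Call it *tight* if $k_G\le e-r$, and *loose* otherwise. Let $S_G(\theta)$ consist of the last $h$ own items if $G$ is tight, and of the first $h$ own items if $G$ is loose. We say that $G$ is *stable* on $(\alpha,\beta)$ if
$$|S_G(\alpha^+)\setminus S_G(\beta^-)|\le e/8 .$$

We use the following case of the deterministic construction of $\varepsilon$-nets [3, 10].

> Given $e$ points in $\mathbb R^3$, one can find in $O(e)$ time a subset, of size bounded by an absolute constant, that meets every intersection of two halfspaces containing more than $e/8$ of the points.

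Apply this to the points $(c_j,a_j,j)$, $j\in E_G$. The slopes between pairs of items in the resulting net are the *critical prices* of $G$. Their number is at most an absolute constant $\kappa\ge1$.

**Theorem 1.** Let $G$ be a ready set of a description on $I$, and let $(\alpha,\beta)\subseteq I$.

(a) If $(\alpha,\beta)$ contains no critical price of $G$, then $G$ is stable on it.

(b) If $G$ is stable on $(\alpha,\beta)$, then $S=S_G(\alpha^+)\cap S_G(\beta^-)$ has at least $e/8$ items. At every regular price in $(\alpha,\beta)$, the set $G$ rejects all of $S$ if it is tight, and passes all of $S$ if it is loose.

**Proof.** (a) At a regular price $\theta$, the order of the items is that of the distinct numbers $c_j-\theta a_j-\delta j$ for small $\delta>0$. So $S_G(\theta)$ and its complement in $E_G$ are cut out by halfspaces. Each of
$$S_G(\alpha^+)\setminus S_G(\beta^-)\quad\text{and}\quad S_G(\beta^-)\setminus S_G(\alpha^+)$$
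is therefore cut out by two halfspaces, and these two sets have equal size. If that size exceeds $e/8$, the net contains an item $j$ of the first and an item $j'$ of the second. These items are in opposite orders at $\alpha^+$ and $\beta^-$, so the critical price $\theta(j,j')$ lies in $(\alpha,\beta)$.

(b) We have $|S|\ge h-e/8\ge e/8$. The union $U=S_G(\alpha^+)\cup S_G(\beta^-)$ has at most $r$ items.

Case (i): $G$ is tight. At least $e-r\ge k_G$ own items lie outside $U$. Each precedes every item of $S$ at both ends of the interval, and hence throughout it. Since $G$ receives all its own items, it rejects $S$.

Case (ii): $G$ is loose. Every item of $S$ precedes all own items outside $U$ throughout the interval. Its position among the received items is thus at most $r+|G\setminus E_G|$. Now
$$2r+|G\setminus E_G|\le\frac{e+3}{2}+\frac e4+\frac e4<e+2 .$$
The left side is an integer, so that position is at most $e-r+1\le k_G$. Hence $G$ passes $S$. ■

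Call an item of $J$ *unconstrained* if it lies in no set. A *group* is either the set of own items of a ready set or a single unconstrained item $j$. In the second case its one critical price is $c_j/a_j$. The groups are disjoint. Let $g$ be the number of items in all groups.

### Reduction Algorithm

**Step 1.** Find the groups and their critical prices. Give each critical price a weight equal to the size of its group.

**Step 2.** Select at most $2\kappa$ *cut prices* in $I$ so that, in each open interval into which they divide $I$, the critical prices weigh at most $g/2$.

**Step 3.** When one of these intervals $(\alpha,\beta)$ is requested, make the following changes. All tests refer to the old description, and $S$ is as in Theorem 1.

- For each stable tight $G$, delete $S$ from $J$ and from all sets.
- For each stable loose $G$, remove $S$ from $G$ only, and decrease $k_G$ by $|S|$.
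- Remove from $J$ each unconstrained item with $c_j/a_j\notin(\alpha,\beta)$, and add it to $F$ if $c_j/a_j\ge\beta$.

Then discard empty sets.

**Theorem 2.** Let $\gamma=1/\bigl(16(d+1)5^{d-1}\bigr)$. Given a description of size $w>0$, the reduction algorithm takes $O(w)$ time and returns a description on the requested interval of size at most $(1-\gamma)w$.

**Proof.** The critical prices weigh at most $\kappa g$ in total. In Step 2 we may therefore take those in $I$ at which the cumulative weight first reaches $g/2,2g/2,\dots,2\kappa g/2$. A constant number of weighted selections finds them. Steps 1 and 3 use one net and a constant number of selections per group, and a scan of the sets. The time is $O(w)$.

Fix a regular price in $(\alpha,\beta)$. We show, from the leaves upward, that the same items emerge from each old set $G$ before and after the changes. By induction, $G$ receives the same items as before, apart from its own removed set $S$, if any. If $G$ is tight, only rejected items have been deleted. If $G$ is loose, the items of $S$ were passed before and now bypass $G$. The reduced bound is nonnegative and admits exactly the other items passed before. This proves the claim. For a removed unconstrained item, the sign of $c_j-\theta a_j$ is constant on the interval. The output is therefore a description.

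Next, at least a fraction $5^{1-t}$ of the items of a set $G$ lie in groups, where $t$ is the number of levels in its subtree. A leaf is ready, which settles $t=1$. For $t>1$, either $G$ is ready and its own items form at least $4/5$ of it, or its children contain more than $1/5$ of it and induction applies. Consequently
$$g\ge5^{1-d}|J|\ge16\gamma w .$$
By Step 2, the groups with no critical price in $(\alpha,\beta)$ contain at least $g/2$ items. By Theorem 1, Step 3 acts on at least one eighth of each such group. Every item acted on lowers the size by at least one, so the size falls by at least $g/16\ge\gamma w$. ■

## 3. The Solution Algorithm

Put $C=\sum_{i,j}c_{ij}$ and $\Theta=1+\max_{i,j}c_{ij}/a_{ij}$. The sum of the $p$ smallest class benefits equals

$$\max_{0\le y\le C}\Bigl\{\sum_{i\in M}\min(z_i,y)-(m-p)y\Bigr\}. \tag{6}$$

Indeed, the expression in braces never exceeds that sum, and equals it when $y$ is the $p$th smallest benefit. Let $X_i$ be the polytope of class $i$. For $y,\pi\ge0$ define

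$$\varphi_i(y,\pi)=\max_{x\in X_i}\{\min(c_ix,y)-\pi a_ix\},\qquad L(y,\pi)=\pi b-(m-p)y+\sum_{i\in M}\varphi_i(y,\pi).$$

By (6) and LP duality, the optimal value of (GP) is

$$\max_{0\le y\le C}\Phi(y),\qquad\text{where }\ \Phi(y)=\min_{\pi\ge0}L(y,\pi). \tag{7}$$

The function $L$ is concave in $y$ and convex in $\pi$, and $\Phi$ is concave. For $\pi\ge\Theta-1$ all $\varphi_i$ vanish, so $L$ increases strictly in $\pi$. Every minimizer in (7) thus lies in $[0,\Theta)$.

Let $Z_i$ be the largest benefit on $X_i$, and let $f_i(z)$ be the least cost of benefit $z\in[0,Z_i]$. This function is convex, piecewise linear and strictly increasing, and
$$\varphi_i(y,\pi)=\max\{z-\pi f_i(z):0\le z\le\min(y,Z_i)\}.$$
Let $\zeta_i(\pi)$ be the smallest maximizer of $z-\pi f_i(z)$ on $[0,Z_i]$. The smallest maximizer in the last display is then $\min(y,\zeta_i(\pi))$. So the right derivative of $L$ with respect to $\pi$ is

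$$D(y,\pi)=b-\sum_{i\in M}f_i\bigl(\min(y,\zeta_i(\pi))\bigr). \tag{8}$$

In particular, $D$ is continuous and nonincreasing in $y$.

We now determine which prices matter for a class at a point $(y,\pi)$, again dropping $i$.

- An interval $(\alpha,\beta)$ *covers* $(y,\pi)$ if $\pi\le\beta$, $z(\beta^-)\le y$, and at least one of $\pi\ge\alpha$ and $y\le z(\alpha^+)$ holds.
- A price $\theta>0$ *covers* $(y,\pi)$ if $\pi\le\theta$ and $z(\theta^+)\le y\le z(\theta^-)$.

**Lemma 1.** (a) If $(\alpha,\beta)$ covers a point and $\alpha<\theta<\beta$, then one of $(\alpha,\theta)$, $\theta$, $(\theta,\beta)$ covers it.

(b) If $\theta$ covers $(y,\pi)$, then $\varphi(y,\pi)$ is attained by a convex combination of $x(\theta^-)$ and $x(\theta^+)$ with benefit $y$. With $\nu=(c-\theta a)x(\theta^+)$,
$$\varphi(y,\pi)=y-\pi(y-\nu)/\theta. \tag{9}$$

(c) If $(\alpha,\beta)$ covers $(y,\pi)$ and $x(\theta)=\bar x$ at all regular prices in it, then $\bar x$ attains $\varphi(y,\pi)$, and
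$$\varphi(y,\pi)=c\bar x-\pi a\bar x. \tag{10}$$

**Proof.** (a) If $\pi\ge\theta$ or $y\le z(\theta^+)$, then $(\theta,\beta)$ covers the point. Otherwise $\theta$ covers it when $y\le z(\theta^-)$, and $(\alpha,\theta)$ covers it when $y>z(\theta^-)$.

(b), (c) Suppose that $\bar x$ solves the subproblem at $\theta$ and that one of the following holds:

(i) $\theta=\pi$ and $c\bar x\le y$;

(ii) $\theta\ge\pi$, $\theta>0$ and $c\bar x=y$.

Put $\lambda=1$ in case (i) and $\lambda=\pi/\theta$ in case (ii). For every $x\in X$,
$$\min(cx,y)-\pi ax\le\lambda(c-\theta a)x+(1-\lambda)y\le\lambda(c-\theta a)\bar x+(1-\lambda)y .$$
Both inequalities are equalities at $x=\bar x$, so $\bar x$ attains $\varphi(y,\pi)$.

Part (b) is case (ii), with $a\bar x=(y-\nu)/\theta$. In part (c), $\bar x$ solves the subproblem on all of $[\alpha,\beta]$, and $c\bar x\le y$. If $\pi\ge\alpha$, case (i) applies. Otherwise $c\bar x=y$, and case (ii) applies with $\theta=\alpha$. ■

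A *state* of the search consists of a closed box $Y\times\Pi$, a set of *active* classes, and a polynomial $Q=q_0+q_1y+q_2\pi+q_3y\pi$ such that
$$L=Q+\sum_{i\text{ active}}\varphi_i\quad\text{on the box.}$$
Each active class has an interval that covers every point of the box, and a description of size $w_i>0$ on that interval. The size of the state is $W=\sum w_i$. A state remains valid when its box is shrunk.

In the *initial state* the box is $[0,C]\times[0,\Theta]$, and $Q=\pi b-(m-p)y$. Every class is active and is its own description on $(0,\Theta)$. This interval covers the box because $z(\Theta^-)=0$.

A *rule* for a side of the box takes a number interior to that side and keeps the closed lower or upper part. The *lower rule* always keeps the lower part, and the *upper rule* the upper part. The next algorithm takes a state, a $Y$-rule and a $\Pi$-rule. The $\Pi$-rule may itself call the $Y$-rule.

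### Narrowing Algorithm

**Step 1.** If no class is active, stop.

**Step 2.** For each active class, with interval $(\alpha,\beta)$, find the cut prices of Section 2. Its *test prices* are $\alpha$, $\beta$ and the cut prices. Its *test benefits* are $z(\alpha^+)$, $z(\beta^-)$ and $z(\theta^\pm)$ for each cut price $\theta$. Give each of these at most $K=6\kappa+4$ values the weight $w_i$.

**Step 3.** Repeat the following $\lceil\log_2 2K\rceil$ times. Apply the $Y$-rule at the weighted median of the test benefits interior to $Y$, if there are any. Then apply the $\Pi$-rule at the weighted median of the test prices interior to $\Pi$, if there are any.

**Step 4.** Call a class *clear* if none of its test values is interior to the corresponding side. For each clear class, find a cut price or subinterval that covers the centre of the box.

- For a cut price, add (9) to $Q$ and deactivate the class.
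- For a subinterval, compute the reduced description. If its size is zero, add (10) to $Q$ and deactivate the class.

Go to Step 1.

**Lemma 2.** Suppose that a rule call on any state of size $W'$ takes $O(\tau W')$ time, where $\tau\ge1$. Then narrowing a state of size $W$ takes $O(\tau W/\gamma)$ time, and $L=Q$ on the final box. A side of positive length keeps positive length. For each class deactivated in the run and each $y$ in the final $Y$, Lemma 1 gives one vector that attains $\varphi_i(y,\pi)$ for all $\pi$ in the final $\Pi$.

**Proof.** The piece sought in Step 4 exists by Lemma 1(a). Covering is defined by weak inequalities between the coordinates and the test values. For a clear class, any such inequality that holds at the centre holds on the whole box. So the piece covers the box, and the state remains valid. The vectors in Lemma 1 do not depend on $\pi$. Positive lengths are preserved because sides are divided only at interior points.

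Each repetition in Step 3 at least halves the weight of the interior test values. This weight starts at no more than $KW$ and ends at no more than $W/2$. The clear classes therefore have total size at least $W/2$. By Theorem 2, one round reduces the size to at most $(1-\gamma/2)W$. A round costs $O(\tau W)$, and the geometric series gives the bound. ■

Call a state *exact* if $\min_{\pi\in\Pi}L(y,\pi)=\Phi(y)$ for all $y\in Y$. The initial state is exact, and shrinking $Y$ preserves exactness.

We need three tests and one further rule. Each test runs on a copy of the current state, which takes $O(W)$ time to make. Write the current box as $[y_0,y_1]\times[\pi_0,\pi_1]$.

**Test A** computes $D(u,v)$ for $u\in Y$ and $\pi_0\le v<\pi_1$. Narrow $\{u\}\times[v,\pi_1]$ with the lower rule. The final $\Pi$ has the form $[v,v']$ with $v'>v$, so $D(u,v)=q_2+q_3u$.

**Test B** computes, for $\pi_0\le v<\pi_1$, the largest $\eta\in Y$ with $D(\eta,v)\ge0$, and returns $\eta=y_0$ if there is none. Narrow $Y\times[v,\pi_1]$ with the lower rule for $\Pi$. At a point $u$ interior to $Y$, use Test A, and keep the upper part exactly when $D(u,v)\ge0$. By monotonicity, $\eta$ stays in $Y$. On the final $Y$ we have $D(y,v)=q_2+q_3y$, from which $\eta$ is read off.

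**The exact $\Pi$-rule** is used when $Y$ has positive length. Given $v$, compute $\eta$ by Test B. If $\eta$ is interior to $Y$, apply the current $Y$-rule at $\eta$. Now $\eta$ is an endpoint of $Y$.

- If it is the upper endpoint, then $D(\cdot,v)\ge0$ on $Y$. Keep the lower part of $\Pi$.
- If it is the lower endpoint, then $D(\cdot,v)\le0$ on $Y$, by the choice of $\eta$ and continuity. Keep the upper part of $\Pi$.

Since $L(y,\cdot)$ is convex, its minimum over $\Pi$ is unchanged for every $y\in Y$. This rule therefore preserves exactness, whatever the $Y$-rule is.

**Test C** computes the right derivative of $\Phi$ at a point $u$ interior to $Y$, in an exact state. Narrow $[u,y_1]\times\Pi$ with the lower rule for $Y$ and the exact $\Pi$-rule. The final box $[u,u']\times[\pi_0',\pi_1']$ is exact and has $u'>u$. On $[u,u']$ we get

$$\Phi(y)=\min\{Q(y,\pi_0'),\,Q(y,\pi_1')\}. \tag{11}$$

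This minimum of two affine functions gives the derivative.

### Solution Algorithm

**Step 1.** Narrow the initial state with the exact $\Pi$-rule and the following $Y$-rule: at $u$, keep the upper part if Test C returns a positive derivative, and the lower part otherwise.

**Step 2.** Let $[\pi_0',\pi_1']$ be the final $\Pi$. Find a maximizer $y^*$ of the right side of (11) on the final $Y$. Let $\pi^*\in\{\pi_0',\pi_1'\}$ attain the minimum at $y^*$.

**Step 3.** Restrict the initial state to $\{y^*\}\times[\pi^*,\Theta]$ and narrow it with the lower rule. Record the price or interval at which each class is deactivated. Compute the vectors of Lemma 2 from the original data, and combine them into $x^+$. If $\pi^*=0$, return $x^+$.

**Step 4.** Obtain $x^-$ in the same way from $\{y^*\}\times[0,\pi^*]$, using the upper rule. Return a convex combination of $x^+$ and $x^-$ whose cost is $b$.

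**Theorem 3.** For all $m$, $p$ and nonnegative integer bounds $k_G$, the solution algorithm finds an optimal solution of (GP) of depth $d$ in $2^{O(d)}n$ time. In particular, it solves (P) and its maximum sum version in $O(n)$ time, and this order is optimal.

**Proof.** Throughout Step 1 the state is exact. Since $\Phi$ is concave, $Y$ always contains a maximizer of $\Phi$ on $[0,C]$. Hence $\Phi(y^*)$ is the optimal value, and $\pi^*$ minimizes $L(y^*,\cdot)$ on $[0,\infty)$. In particular $\pi^*<\Theta$.

Write $ax$ for the total cost of $x$, and put
$$\Psi(x)=\sum_{i\in M}\min(c_ix_i,y^*)-(m-p)y^*.$$
By Lemma 2,
$$L(y^*,\pi)=\Psi(x^+)+\pi(b-ax^+)$$
on an interval of positive length with left endpoint $\pi^*$. Minimality of $\pi^*$ gives $ax^+\le b$. If $\pi^*=0$, then $x^+$ is feasible and $\Psi(x^+)=\Phi(y^*)$.

If $\pi^*>0$, the same argument on the left of $\pi^*$ gives $ax^-\ge b$. So the combination $x^*$ in Step 4 exists and is feasible. Both $x^+$ and $x^-$ maximize the concave function $\Psi(x)+\pi^*(b-ax)$ over $\prod_iX_i$, and hence so does $x^*$. Since $ax^*=b$, we get $\Psi(x^*)=\Phi(y^*)$. In either case, (6) shows that the returned vector has objective value at least $\Phi(y^*)$, so it is optimal.

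For the time bound, apply Lemma 2 four times. Test A takes $O(W/\gamma)$. Test B calls Test A and takes $O(W/\gamma^2)$. Test C calls Test B and takes $O(W/\gamma^3)$. Step 1 calls Tests B and C and takes $O(W/\gamma^4)$. Steps 2 to 4 take $O(W/\gamma)$. Initially $W\le(d+1)n$, and $1/\gamma=2^{O(d)}$, which gives the bound.

Finally, take $m=k_1=b=1$ and all $a_{1j}=1$. The optimal value is $\max_jc_{1j}$, which cannot be found without reading all $n$ benefits. ■

For the maximin objective, Test B gives a shorter route and a stronger conclusion.

**Corollary.** Under (2), (4) and (5) with depth $d$, one can find in $2^{O(d)}n$ time a feasible solution whose class benefits, in nondecreasing order, form a lexicographically maximal vector.

**Proof.** Apply Test B to the initial state with $v=0$. Since $\zeta_i(0)=Z_i$, it returns the largest $\eta\le C$ for which the benefits $z_i=\min(\eta,Z_i)$ satisfy $\sum_if_i(z_i)\le b$. Run Step 3 with $(\eta,0)$ in place of $(y^*,\pi^*)$. Its vectors have benefit at most $\eta$ and attain $\varphi_i(\eta,\pi)$ for all small $\pi\ge0$. They therefore have benefits $z_i$ and costs $f_i(z_i)$.

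If $\eta\ge\max_iZ_i$, every class has its largest possible benefit. Otherwise $\eta<C$, and the budget is exhausted by continuity. Let $z'\ne z$ be any attainable benefit vector. Then $\min(z_i',\eta)\le z_i$ for all $i$. Since the $f_i$ increase strictly, $z_l'<z_l$ for some $l$.

The sorted list of the numbers $\min(z_i',\eta)$ is thus componentwise at most the sorted list of $z$, and differs from it. At the first difference its entry is below $\eta$, so up to that position it agrees with the sorted list of $z'$. Hence the sorted list of $z'$ is lexicographically smaller than that of $z$. ■

## 4. Numerical Example

We apply the method of the corollary to the instance of [15], in which $m=2$, $k_1=k_2=2$ and $b=20$.

| $j$ | 1 | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|---|
| $c_{1j}$ | 7 | 5 | 12 | 11 | 15 | 17 |
| $a_{1j}$ | 2 | 4 | 5 | 8 | 9 | 13 |
| $c_{2j}$ | 3 | 8 | 11 | 9 | 13 | 14 |
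| $a_{2j}$ | 1 | 2 | 5 | 6 | 9 | 12 |

On so small an instance every slope could be a cut price. To show the deletions, we choose fewer cut prices by hand. In both classes $e=6$ and $h=r=2$, so the single GUB set is tight.

**Round 1.** Cut class 1 at $1$ and $6/5$, where its benefits are 27 and 19. Cut class 2 at $1/2$ and $5/6$, where its benefits are 24 and 19. Test A gives $D(24,0)=-43/8$ and $D(19,0)=6$, and the box narrows to $[19,24]\times[0,1/2]$.

For class 1 the interval $(1,6/5)$ covers the box. Items 2 and 4 come last at both of its ends and are deleted. For class 2 the interval $(1/2,5/6)$ covers the box, and items 1 and 4 are deleted for the same reason.

**Round 2.** The only remaining slope in the interval of class 1 is $8/7$. Those of class 2 are $3/5$ and $5/7$. Take these as cut prices. The prices $8/7$ and $5/7$ cover the box, so both classes are deactivated. From (9),
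$$D(y,0)=6-\Bigl(\frac78+\frac75\Bigr)(y-19).$$
The optimal value is the root $\eta=1969/91\approx21.637$. An optimal solution is
$$x_{11}=\tfrac{61}{91},\quad x_{13}=1,\quad x_{15}=\tfrac{30}{91},\qquad x_{22}=\tfrac{43}{91},\quad x_{23}=1,\quad x_{25}=\tfrac{48}{91},$$
with all other variables zero. It agrees with [15] up to rounding.

## 5. Conclusions

Problem (P) has complexity $\Theta(n)$, compared with the $O(n^3)$ bound of [15]. A constant number of cut prices suffices to shrink any class by a constant factor, and a constant number of global tests finds the relevant piece for classes making up half of the remaining size. The same method gives linear time for the sum of the $p$ smallest benefits and for the lexicographic maximin objective, with GUB constraints nested to any fixed depth.

The constants from the $\varepsilon$-nets and the nested tests are large, and we make no claim about practical speed. The reduction counts items, so it relies on the unit coefficients and unit upper bounds in (3)–(5). We leave open whether linear time is possible with general upper bounds, unbounded depth, or several knapsack constraints.
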